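# A short proof of asymptotic normality for the weighted Nadaraya-Watson estimator of conditional expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kato showed that the weighted Nadaraya-Watson estimator of the conditional expected shortfall is asymptotically normal at a point of positive design density. His result concerns stationary α-mixing data and assumes a polynomial mixing rate together with local moment and smoothness conditions. We give a short, self-contained proof of this theorem. Apart from textbook facts, the only result quoted is Davydov's covariance inequality. The proof needs no blocking, no truncation, no moment inequality for partial sums and no rate for the Lagrange multiplier. Our conditions are implied by Kato's. In particular, for bandwidths $h=O(n^{-1/5})$, his requirement $nh^3\to\infty$ is weakened to $nh\to\infty$.

Keywords: α-mixing; central limit theorem; conditional expected shortfall; weighted Nadaraya-Watson estimation.

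JEL classification numbers: C13, C14.

## 1 Introduction

This paper is concerned with the limit distribution of a kernel estimator of the conditional expected shortfall (CES), the conditional mean of a loss beyond a conditional quantile. Scaillet (2005) and Cai and Wang (2008) estimated the CES by smoothing in both the response and the covariate. Kato (2009, 2012) smoothed in the covariate only. He took the tail mean of the weighted Nadaraya-Watson (WNW) distribution estimator of Hall et al. (1999) and proved that it is asymptotically normal, with a leading bias that does not involve the design density. All numbering and comparisons below refer to the 2009 version of his paper.

Kato's proof is the only one we know. It has to handle dependent observations, weights that depend on the whole sample, and an estimated threshold. For the dependence, it adapts the blocking argument of Masry and Fan (1997) and verifies the Lindeberg condition through an inequality of Shao and Yu (1996), referring to Cai (2001) for the details. For the weights and the threshold, it imports from Cai (2002) an expansion of the Lagrange multiplier and the convergence rate of the WNW quantile. Kato indicates corrections to the proofs of both.

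Related results have been obtained in other settings. Chen (2008) treated the unconditional sample average estimator under geometric mixing. Zwingmann and Holzmann (2016) and Wei and Zitikis (2022) weakened the smoothness requirements for that problem with independent data. Olma (2021) studied a local linear estimator of the CES, also with independent data. None of these results covers Kato's theorem.

The aim of this paper is to derive the whole theorem from one covariance bound. Applied to increments of complex exponentials, the bound gives the central limit theorem directly. Applied to the terms of a geometric series, it removes the random weights as soon as the multiplier tends to zero. The resulting limit theorem for WNW averages also controls the estimated threshold, so no separate theory of the WNW quantile is needed. We work under the mixing, moment, smoothness and bandwidth conditions (C1)-(C8) below, which follow from Kato's.

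Section 2 defines the estimator. Section 3 states the conditions and the theorem. Section 4 compares the two proofs and records the sources of the ideas used here. The complete proof is in the Appendix.

## 2 Preliminaries

### 2.1 Definition of CES

Let $Y$ be a real response and $X$ a real covariate with density $g$. Write $f(y|x)$ and $F(y|x)$ for the conditional density and distribution function of $Y$ given $X=x$. Fix a level $p\in(0,1)$ and a point $x_0$, and put
$$
q=\inf\{y:F(y|x_0)\ge 1-p\},\qquad l_j(u|x)=\mathrm E[Y^jI(Y\ge u)\mid X=x],\quad j=1,2 .
$$
Then $F(q|x_0)=1-p$, and the CES is
$$
m_p(x_0)=\mathrm E[Y\mid Y\ge q,\,X=x_0]=p^{-1}l_1(q|x_0).
$$

### 2.2 The WNW estimator

Given observations $(Y_t,X_t)$, $t=1,\dots,n$, a kernel $K$ and a bandwidth $h=h_n$, set
$$
U_t=(X_t-x_0)/h,\qquad K_t=K(U_t),\qquad \xi_t=U_tK_t .
$$
Let $(p_1,\dots,p_n)$ maximize $\sum_t\log p_t$ over the probability vectors with $\sum_tp_t\xi_t=0$. Define
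$$
w_t=\frac{p_tK_t}{\sum_sp_sK_s},\qquad \widehat F(y)=\sum_tw_tI(Y_t\le y),\qquad \widehat q=\inf\{y:\widehat F(y)\ge1-p\}.
$$
The WNW estimator of the CES is
$$
\widehat m_p(x_0)=\frac{\sum_tw_tY_tI(Y_t\ge\widehat q)}{\sum_tw_tI(Y_t\ge \widehat q)} .
$$
Lemma 2 shows that these quantities are well defined with probability tending to one. On the remaining event they may be defined arbitrarily.

## 3 Sampling properties

Let $\mathcal F_i^k$ be the σ-field generated by $(Y_t,X_t)$, $i\le t\le k$. Let $\alpha(j)$ be the supremum of $|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|$ over $i\ge1$, $A\in\mathcal F_1^i$ and $B\in\mathcal F_{i+j}^\infty$. We impose the following conditions.

**(C1)** $K$ is a bounded symmetric probability density with compact support.

**(C2)** $\{(Y_t,X_t)\}$ is stationary with the marginal law of $(Y,X)$, and $\sum_jj^\gamma\alpha(j)^{1-2/\delta}<\infty$ for some $\delta>2$ and $\gamma>1-2/\delta$.

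**(C3)** The density of $(X_1,X_{1+j})$ and the function $\mathrm E[Y_1^2+Y_{1+j}^2\mid X_1=x,X_{1+j}=x']$ are bounded on a neighborhood of $(x_0,x_0)$, uniformly in $j\ge1$.

**(C4)** $\mathrm E[|Y|^\delta\mid X=x]$ is bounded near $x_0$.

**(C5)** $g$ is continuous and positive at $x_0$.

**(C6)** $(y,x)\mapsto f(y|x)$ is continuous and positive at $(q,x_0)$.

**(C7)** $F(q|\cdot)$ and $l_1(q|\cdot)$ are twice continuously differentiable near $x_0$, and $l_2(q|\cdot)$ is continuous at $x_0$.

**(C8)** $nh\to\infty$ and $h=O(n^{-1/5})$.

Each condition follows from the hypotheses of Kato's Theorem 1:

- (C1) and (C2) are his (A1) and (A2), and (C3) combines his (A3) and (A5).
- (C4), (C5) and (C6) follow from his (A6), (A8) and (A7)(a)-(b), respectively.
- (C7) consists of the first part of his (A7) and the assumptions on $l_1$ and $l_2$ in his theorem.
- (C8) follows from his (A4) and his bandwidth assumption $h=O(n^{-1/5})$, which is misprinted as $h=O(h^{-1/5})$ in the statement of his theorem.

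We do not use $nh^3\to\infty$, the block lengths in (A4), the higher moment and the two rate restrictions in (A6), or the differentiability of $g$.

Write $\mu_j(L)=\int u^jL(u)\,du$, and let the superscript $(2)$ denote the second derivative in $x$.

**Theorem 1.** *Under conditions (C1)-(C8), and hence under the hypotheses of Theorem 1 of Kato (2009),*
$$
(nh)^{1/2}\Big\{\widehat m_p(x_0)-m_p(x_0)-\frac{h^2\mu_2(K)}2B_p(x_0)\Big\}\xrightarrow{d}\mathcal N\Big(0,\frac{\mu_0(K^2)\sigma_p^2(x_0)}{g(x_0)}\Big),
$$
*where*
$$
\begin{aligned}
B_p(x_0)&=p^{-1}\{l_1^{(2)}(q|x_0)+qF^{(2)}(q|x_0)\},\\
\sigma_p^2(x_0)&=p^{-2}l_2(q|x_0)-m_p^2(x_0)+(p^{-1}-1)\,q\,\{q-2m_p(x_0)\}.
\end{aligned}
$$

## 4 Comparison with earlier arguments

The table lists what each proof uses for each task.

| Task | Kato (2009) | This paper |
|---|---|---|
| Central limit theorem | Blocking as in Masry and Fan (1997), and the Shao-Yu inequality | A telescoping identity and Lemma 1 |
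| Random weights | Expansion of the multiplier with error $O_p(h^3)$, and auxiliary weights | Consistency of the multiplier, and a geometric series |
| Quantile rate | Theorem 3 of Cai (2002), with a repair | Lemma 3 and monotonicity |
| Estimated threshold | A uniform bound for a local process | One deterministic inequality |

Most of the individual devices are known.

- The splitting of lags in Lemma 1 is the one used for variances by Masry and Fan (1997).
- The bound on the multiplier in Lemma 2 is Owen's (1990).
- Comparing a characteristic function with the product of the marginal ones through covariances goes back to Newman (1980).
- Telescoping over the past is part of Rio's (1997) version of the Lindeberg method. Coulon-Prieur and Doukhan (2000) and Bardet et al. (2008) avoided blocks in this spirit for kernel density estimators under weak dependence. Lemma 3 of Bardet et al. (2008) is the closest antecedent of Step 2 in our Lemma 3.
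- The monotonicity argument for the quantile is in the tradition of Ghosh (1971).
- The expression $q+p^{-1}\mathrm E(Y-q)_+$ for the shortfall is familiar from Rockafellar and Uryasev (2000). The reduction to its sample version appears in Chen (2008) and Kato (2009). A product bound like our (10) is Corollary 2.1 of Wei and Zitikis (2022).

Our contribution is the way these devices are combined. We state the covariance bound for all variables under a common envelope. In this form it gives normality with unbounded responses. It also controls all terms of the series for the weights at once, so that no rate for the multiplier is needed.

## A Appendix

### A.1 Auxiliary lemmas

Conditions (C1)-(C8) are assumed throughout, and $n$ is taken large. The letter $C$ denotes constants that do not depend on $n$. Put
$$
N=(nh)^{1/2},\qquad D_t=K_t(1+|Y_t|),\qquad W_n=x_0+h\operatorname{supp}K .
$$
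By (C8), $N\to\infty$, $Nh^2=O(1)$, and the window $W_n$ shrinks to $x_0$. Conditioning on the covariates and using (C1) and (C3)-(C5), we get
$$
\mathrm E[D_t^r]\le Ch\quad(1\le r\le\delta),\qquad \mathrm E[D_sD_t]\le Ch^2\quad(s\ne t). \tag{1}
$$
The second bound uses $(1+|y|)(1+|y'|)\le2+y^2+y'^2$.

We quote Davydov's inequality (Fan and Yao, 2005, Proposition 2.5). If $A$ is $\mathcal F_1^s$-measurable, $G$ is $\mathcal F_{s+j}^\infty$-measurable, and both are real with finite $\delta$-th moments, then
$$
|\operatorname{cov}(A,G)|\le8\,\alpha(j)^{1-2/\delta}\|A\|_\delta\|G\|_\delta .
$$
For complex variables we set $\operatorname{cov}(A,G)=\mathrm E[AG]-\mathrm E[A]\mathrm E[G]$. Separating real and imaginary parts gives the same inequality with 32 in place of 8.

**Lemma 1.** *There is a sequence $\rho_n\to0$ with the following property. Let $A_t$ be $\mathcal F_1^t$-measurable and $G_t$ be $\mathcal F_t^t$-measurable complex random variables with $|A_t|,|G_t|\le cD_t$ for a constant $c>0$. Then*
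$$
\sum_{1\le s<t\le n}|\operatorname{cov}(A_s,G_t)|\le c^2N^2\rho_n .
$$

*Proof.* We may take $c=1$. Put $\beta=1-2/\delta$. By (1), $|\operatorname{cov}(A_s,G_t)|\le Ch^2$. By (1) and Davydov's inequality, it is also at most $Ch^{1-\beta}\alpha(t-s)^\beta$. The bound therefore holds with
$$
\rho_n=C\sum_{j\ge1}\min\{h,\,h^{-\beta}\alpha(j)^\beta\}\le Ch^{1-\beta/\gamma}+C\sum_{j>h^{-\beta/\gamma}}j^\gamma\alpha(j)^\beta .
$$
The right side tends to zero by (C2), since $\gamma>\beta$. $\square$

In particular, if $\zeta_t=\phi_n(X_t,Y_t)$ is real and $|\zeta_t|\le cD_t$, then (1) and Lemma 1 give
$$
\operatorname{var}\Big(\sum_t\zeta_t\Big)\le Cc^2N^2, \tag{2}
$$
with $C$ independent of $\phi_n$. For integers $j\ge0$ and $k\ge1$, it follows that
$$
N^{-2}\sum_tU_t^jK_t^k\xrightarrow{p}g(x_0)\mu_j(K^k). \tag{3}
$$
Indeed, the left side has mean $\int u^jK^k(u)g(x_0+hu)\,du$ and variance $O(N^{-2})$.

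**Lemma 2.** *With probability tending to one, the maximizer $(p_t)$ exists, is unique, and satisfies $np_t=(1+\lambda\xi_t)^{-1}$ for some $\lambda$. Moreover, $\lambda=o_p(1)$ and*
$$
N^{-2}\sum_tnp_tK_t\xrightarrow{p}g(x_0),\qquad\sum_tw_tU_t^2\xrightarrow{p}\mu_2(K). \tag{4}
$$

*Proof.* Let $b=\sup_u|uK(u)|$, so that $|\xi_t|\le b$. Since $\mu_1(K)=0<\mu_2(K^2)$, (3) gives
$$
R_n:=\Big|\sum_t\xi_t\Big|\Big/\sum_t\xi_t^2=o_p(1).
$$
If the nonzero $\xi_t$ all had the same sign, we would have $R_n\ge1/b$. Hence both signs occur with probability tending to one, and then some strictly positive vector is feasible. By compactness and strict concavity there is a unique maximizer, and it is strictly positive.

The Lagrange conditions read $1/p_t=\kappa+n\lambda\xi_t$. Multiplying by $p_t$ and summing gives $\kappa=n$. The constraint now becomes
$$
0=\sum_t\frac{\xi_t}{1+\lambda\xi_t}=\sum_t\xi_t-\lambda\sum_t\frac{\xi_t^2}{1+\lambda\xi_t}.
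$$
As $0<1+\lambda\xi_t\le1+b|\lambda|$, we obtain $|\lambda|/(1+b|\lambda|)\le R_n$. Thus $\lambda=o_p(1)$ and $\max_t|np_t-1|=o_p(1)$. Since $K_t$ and $U_t^2K_t$ are nonnegative, (4) follows from (3). $\square$

**Lemma 3.** *Let $\psi_n$ be real measurable functions with $|\psi_n(y)|\le C(1+|y|)$, and put $r_n(x)=\mathrm E[\psi_n(Y)\mid X=x]$. Suppose that $\operatorname{var}\{\psi_n(Y)\mid X=x\}\to\tau^2\ge0$ uniformly over $x\in W_n$. Then*
$$
N\sum_tw_t\{\psi_n(Y_t)-r_n(X_t)\}\xrightarrow{d}\mathcal N\big(0,\mu_0(K^2)\tau^2/g(x_0)\big).
$$

*Proof.* Put $\zeta_t=K_t\{\psi_n(Y_t)-r_n(X_t)\}$. By (C4), $r_n$ is bounded on $W_n$ uniformly in $n$. Hence
$$
|\zeta_t|\le CD_t,\qquad\mathrm E[\zeta_t|X_t]=0,\qquad h^{-1}\mathrm E[\zeta_t^2]\to v:=g(x_0)\mu_0(K^2)\tau^2 .
$$
By the first part of (4), it is enough to prove that $N^{-1}\sum_tnp_t\zeta_t\xrightarrow{d}\mathcal N(0,v)$.

*Step 1: removing the weights.* Let $T_k=N^{-1}\sum_t(\xi_t/b)^k\zeta_t$. Each $T_k$ has mean zero, because $\xi_t$ is a function of $X_t$. By (2), $\mathrm E|T_k|\le C$ uniformly in $k$, so $\sum_k2^{-k}|T_k|$ has bounded expectation. On the event $b|\lambda|\le1/2$, whose probability tends to one, we expand $(1+\lambda\xi_t)^{-1}$ in a geometric series:
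$$
\Big|N^{-1}\sum_t(np_t-1)\zeta_t\Big|=\Big|\sum_{k\ge1}(-b\lambda)^kT_k\Big|\le2b|\lambda|\sum_{k\ge1}2^{-k}|T_k|=o_p(1).
$$

*Step 2: normality of the unweighted sum.* Let $S_t=N^{-1}(\zeta_1+\dots+\zeta_t)$ and $S_0=0$. Fix $\theta\neq0$ and put
$$
A_t=e^{i\theta S_t}-e^{i\theta S_{t-1}},\qquad G_t=e^{i\theta\zeta_t/N}-1,\qquad\varphi_n=\mathrm E[e^{i\theta\zeta_1/N}].
$$
Then $|A_t|=|G_t|\le C|\theta|D_t/N$. Since $e^{i\theta S_{t-1}}=1+\sum_{s<t}A_s$, we have
$$
\mathrm E[e^{i\theta S_t}]-\varphi_n\mathrm E[e^{i\theta S_{t-1}}]=\operatorname{cov}(e^{i\theta S_{t-1}},G_t)=\sum_{s<t}\operatorname{cov}(A_s,G_t).
$$
Multiply by $\varphi_n^{n-t}$, which has modulus at most one, and sum over $t$. The left side telescopes, and Lemma 1 gives
$$
|\mathrm E[e^{i\theta S_n}]-\varphi_n^n|\le\sum_{s<t}|\operatorname{cov}(A_s,G_t)|\le C\theta^2\rho_n\to0 .
$$
With $\delta'=\min(\delta,3)$, we have $|e^{iz}-1-iz+z^2/2|\le|z|^{\delta'}$ for real $z$. Hence, by (1),
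$$
n(\varphi_n-1)=-\frac{\theta^2\,\mathrm E[\zeta_1^2]}{2h}+O(N^{2-\delta'})\to-\frac{\theta^2v}2 .
$$
Thus $\varphi_n^n\to e^{-\theta^2v/2}$, and $S_n\xrightarrow{d}\mathcal N(0,v)$. $\square$

### A.2 Proof of Theorem 1

*Step 1: the known threshold.* Let $\psi$ be a fixed function with $|\psi(y)|\le C(1+|y|)$. Suppose that $r(x)=\mathrm E[\psi(Y)|X=x]$ is twice continuously differentiable near $x_0$. Suppose also that $\operatorname{var}\{\psi(Y)|X=x\}$ is continuous at $x_0$, with value $\tau^2$ there.

The weights $w_t$ are nonnegative, sum to one, vanish unless $X_t\in W_n$, and satisfy $\sum_tw_tU_t=0$. Taylor's formula and (4) therefore give
$$
\sum_tw_tr(X_t)=r(x_0)+\tfrac12h^2\mu_2(K)r''(x_0)+o_p(h^2).
$$
Since $Nh^2=O(1)$, Lemma 3 yields
$$
N\Big\{\sum_tw_t\psi(Y_t)-r(x_0)-\tfrac12h^2\mu_2(K)r''(x_0)\Big\}\xrightarrow{d}\mathcal N\big(0,\mu_0(K^2)\tau^2/g(x_0)\big). \tag{5}
$$

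Take first $\psi(y)=q+p^{-1}(y-q)_+$. We have
$$
\begin{aligned}
\mathrm E[(Y-q)_+\mid X=x]&=l_1(q|x)-q\{1-F(q|x)\},\\
\mathrm E[(Y-q)_+^2\mid X=x]&=l_2(q|x)-2q\,l_1(q|x)+q^2\{1-F(q|x)\}.
\end{aligned}
$$
So (C7) makes (5) applicable, with $r(x_0)=m_p(x_0)$, $r''(x_0)=B_p(x_0)$ and
$$
\tau^2=p^{-2}\{l_2(q|x_0)-2pq\,m_p(x_0)+pq^2\}-\{m_p(x_0)-q\}^2=\sigma_p^2(x_0).
$$
The conclusion of the theorem thus holds with $\widehat m_p(x_0)$ replaced by
$$
M_n=q+p^{-1}\sum_tw_t(Y_t-q)_+ .
$$
It remains to show that $\widehat m_p(x_0)-M_n=o_p(N^{-1})$. For this we also use (5) with $\psi(y)=I(y\le q)$, which gives
$$
V_n:=N\{1-p-\widehat F(q)\}=O_p(1). \tag{6}
$$

*Step 2: the estimated quantile.* Put $f_0=f(q|x_0)>0$ and
$$
H_n(s)=N\{\widehat F(q+s/N)-\widehat F(q)\}.
$$
Fix $s$ and take $\psi_n(y)=I(y\le q+s/N)-I(y\le q)$. By (C6),
$$
Nr_n(x)=N\int_q^{q+s/N}f(y|x)\,dy\to f_0s
$$
uniformly on $W_n$. The conditional variance of $\psi_n(Y)$ is at most $|r_n(x)|$, so Lemma 3 applies with $\tau=0$ and gives $H_n(s)\xrightarrow{p}f_0s$.

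As $H_n$ is nondecreasing, the supremum of $|H_n(s)-f_0s|$ over an interval exceeds its maximum over a grid of mesh $\eta$, endpoints included, by at most $f_0\eta$. Consequently,
$$
\sup_{|s|\le L}|H_n(s)-f_0s|=o_p(1)\quad\text{for every }L>0. \tag{7}
$$

Let $\widehat s=N(\widehat q-q)$. By the definition of $\widehat q$, we have $\widehat s=\inf\{s:H_n(s)\ge V_n\}$. Hence
$$
H_n(\widehat s-)\le V_n\le H_n(\widehat s), \tag{8}
$$
and $|\widehat s|\le L$ whenever $H_n(-L)<V_n\le H_n(L)$. It follows from (6) and (7) that $\widehat s=O_p(1)$. By (7) again, both outer terms in (8) equal $f_0\widehat s+o_p(1)$.

The denominator of the estimator is $\widehat p:=\sum_tw_tI(Y_t\ge\widehat q)=1-\widehat F(\widehat q-)$. Therefore
$$
N(\widehat p-p)=V_n-H_n(\widehat s-)=o_p(1). \tag{9}
$$

*Step 3: replacing the threshold.* By the definitions,
$$
p(M_n-q)-\widehat p\,\{\widehat m_p(x_0)-q\}=\sum_tw_t(Y_t-q)\{I(Y_t>q)-I(Y_t\ge\widehat q)\}.
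$$
The two indicators differ only when $q<Y_t<\widehat q$ or $\widehat q\le Y_t\le q$. These observations have total weight $|\widehat F(\widehat q-)-\widehat F(q)|$. The sum is therefore bounded in absolute value by
$$
|\widehat q-q|\,|\widehat F(\widehat q-)-\widehat F(q)|=N^{-2}|\widehat s\,H_n(\widehat s-)|=O_p(N^{-2}). \tag{10}
$$
Since $M_n=O_p(1)$, (9) and (10) give
$$
\widehat m_p(x_0)-q=\frac{p(M_n-q)+O_p(N^{-2})}{p+o_p(N^{-1})}=M_n-q+o_p(N^{-1}).
$$
This proves the theorem. $\square$

**Remark 1.** Lemma 4 of Kato (2009) bounds $\widehat p-p$ by the largest single weight. That inequality presupposes distinct responses, which a continuous marginal law does not guarantee for dependent data. For example, $Y_t$ may repeat $Y_{t-1}$ with probability $1/2$ and otherwise be drawn afresh. The proof of (9) allows ties. If the responses are almost surely distinct, then $0\le\widehat p-p\le\max_tw_t=O_p(N^{-2})$ by Lemma 2. Step 3 then gives $\widehat m_p(x_0)=M_n+O_p\{(nh)^{-1}\}$, which is Kato's representation (5).
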